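# A Sign Change Approach to Generalized Moment Problems with Degree Constraint

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We determine when a generalized moment problem on a compact interval or on the circle is well posed among rational densities of bounded degree. The $m+1$ moment conditions are given by arbitrary linearly independent finite measures, one of which dominates a positive multiple of Lebesgue measure. Let $\nu$ be the largest number of sign changes in their span, and consider densities $\Psi/Q$, where $Q$ is a positive polynomial of degree at most $n$ (a trigonometric one of degree at most $n/2$ on the circle). We prove that the moment map is a surjective submersion with contractible fibers, for every smooth positive $\Psi$, if and only if $n\ge\nu$. For even $n$, a single $\Psi$ with this property forces $n\geq \nu$. When $n\ge\nu$, the normalized numerator-denominator pairs of this degree that solve the problem form a Euclidean space. If $n\ge\nu+2$ or $\nu\le m+2$, the numerator can be taken as part of the coordinates. When $n=\nu=m$, each choice of spectral zeros gives exactly one solution. In that case the moment equations define a closed one-form only for weighted polynomial bases.

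**Key words.** Moment problems, degree constraint, spectral zeros, covariance extension, Chebyshev systems, sign changes.

## 1 Introduction

A moment problem in engineering usually comes with a bound on the degree of its solution, since the solution is to be built as a filter or a controller. For a window of covariance lags, the solutions that obey the natural bound are well understood. Kimura [15] and Georgiou [9] gave coordinates for them. Georgiou proved that the spectral zeros can be assigned at will, and Byrnes, Lindquist, Gusev and Matveev [4] proved that the zeros determine the solution. The same holds for Nevanlinna-Pick interpolation [6, 10]. In both problems the solution minimizes a strictly convex functional [5, 6].

Byrnes and Lindquist [1] looked for the reason behind these results. They passed to a general space $\mathfrak P$ of basis functions and observed that the moment equations define a closed one-form with a convex primitive. This produces a unique solution $\Psi/Q$ whose denominator is drawn from $\mathfrak P$. The theory was developed further in [2, 3, 11, 12, 14].

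Taking the denominator from $\mathfrak P$ is what makes the one-form closed. It also means that the solution is a rational function only for special bases. For band powers it is $\Psi$ times a step function, and for an irregular sensor array it is in general transcendental. Neither is the spectrum of a finite-dimensional system. The question that motivated the theory is to describe all models of bounded degree that match the data, and for general bases it has to our knowledge remained open.

In this paper we answer it, in one variable, for denominators that are ordinary or trigonometric polynomials. The answer depends on a single integer, the largest number $\nu$ of sign changes in $\mathfrak P$. From degree $\nu$ on, the solutions have a complete smooth parameterization and their spectral zeros can be assigned freely. Below degree $\nu$ the problem is ill posed for some smooth numerator, and in even degree for every one. The classical theorems are the case in which $\mathfrak P$ consists of polynomials times a weight. We show that, with as many unknowns as equations, this is the only case that the convex functional can reach.

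The closest work with two different spaces concerns exponential families on a finite set. There Craciun, García-Puente and Sottile [7] characterized injectivity, and Müller, Hofbauer and Regensburger [19] bijectivity, by conditions on signs. Proving uniqueness by counting sign changes is also classical for Chebyshev systems [13, 16]. Our main difficulty lies in the case of more unknowns than equations, where the moment map is not proper and its fibers have to be controlled at infinity. We do this by deforming the numerator, as in the homotopy method of Enqvist [8]. The new ingredient is a bound on the speed of the deformation that holds uniformly over all weights. The converse in even degree comes from two linked simplices in the cone of positive polynomials.

## 2 Matching band powers as a moment problem with a degree constraint

Divide $[0,\pi]$ at $0=\theta_0<\dots<\theta_{m+1}=\pi$, and suppose that the powers

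$$\int_{\theta_k}^{\theta_{k+1}}\Phi(\theta)\,d\theta=c_k>0,\qquad k=0,1,\dots,m,\tag{2.1}$$

of a real stationary process have been measured. We want an ARMA model of order at most $m$ with exactly these powers. In the variable $t=\cos\theta$ this means

$$\Phi=P(t)/Q(t),\tag{2.2}$$

where $P$ and $Q$ are polynomials of degree at most $m$ that are positive on $[-1,1]$. Up to scale, choosing $P$ is the same as choosing the spectral zeros.

For $m\geq1$, the equations (2.1) for $Q$ cannot be combined linearly into the gradient of a functional (Theorem 3.8). Nevertheless they have exactly one solution for each $P$ and each $c$. The property responsible is that a step function with $m+1$ steps changes sign at most $m$ times.

## 3 The generalized moment problem with degree constraint

Let $\mathcal I$ be either the interval $[-1,1]$ or the circle $\mathbb R/2\pi\mathbb Z$. On the interval, $\mathfrak Q^n$ denotes the real polynomials of degree at most $n$. On the circle, $n$ is always even and $\mathfrak Q^n$ denotes the real trigonometric polynomials of degree at most $n/2$. In both cases $\dim\mathfrak Q^n=n+1$. We give $\mathfrak Q^n$ the $L^2(dt)$ norm $\|\cdot\|$ and write $\mathfrak Q^n_+$ for its strictly positive elements. Smooth means $C^\infty$.

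Let $\alpha_0,\dots,\alpha_m$ be linearly independent finite real Borel measures on $\mathcal I$, and let $\mathfrak P$ be their span. Throughout we assume that

$$\alpha_0\ge\delta\,dt\quad\text{for some }\delta>0.\tag{3.3}$$

An integrable basis function $\alpha_k(t)$ is identified with $\alpha_k(t)dt$, and a complex moment condition counts as two real ones. Set

$$M(\Phi)=\Big(\int\Phi\,d\alpha_0,\dots,\int\Phi\,d\alpha_m\Big).$$

For $a=\sum a_k\alpha_k$ write $\langle c,a\rangle=\sum a_kc_k$. A sequence $c$ is *positive* if $\langle c,a\rangle>0$ for every nonzero $a\in\mathfrak P$ with $a\ge0$. The set of positive sequences is denoted by $\mathfrak C_+$.

We shall use the fact that $\mathfrak C_+$ is the image under $M$ of the smooth positive functions. Indeed, by linear independence $M$ has a linear right inverse $R:\mathbb R^{m+1}\to C^\infty(\mathcal I)$. The image in question is therefore an open convex cone, and it is clearly contained in $\mathfrak C_+$. A point $c$ outside it can be separated from it by a nonzero $a\in\mathfrak P$. Then $a\geq0$ and $\langle c,a\rangle\le0$, so $c\notin\mathfrak C_+$.

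A *prior* is a smooth positive function $\Psi$. It defines the moment map

$$F^\Psi:\mathfrak Q^n_+\to\mathfrak C_+,\qquad F^\Psi(Q)=M(\Psi/Q),\tag{3.4}$$

whose fiber over $c$ we denote by $\mathcal S^n(\Psi,c)$.

When $n>m$ we cannot expect uniqueness. What an application needs instead is a way to follow any given solution as the data change. An *update rule* for $\Psi$ is a map $\Gamma:\mathfrak Q^n_+\times\mathfrak C_+\to\mathfrak Q^n_+$ such that

$$F^\Psi(\Gamma(Q,c))=c,\qquad \Gamma(Q,F^\Psi(Q))=Q.\tag{3.5}$$

Finally, a measure $\sigma$ has *at most $n$ sign changes* if $b\sigma\ge0$ for some nonzero $b\in\mathfrak Q^n$. For a continuous density this is the usual notion. Let $\nu$ be the least $n$ for which every element of $\mathfrak P$ has at most $n$ sign changes, with $\nu=\infty$ if there is none. Always $\nu\ge m$ (Lemma 4.2). If $\nu=m$, the basis is a *weak Chebyshev system*.

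**Example 3.1.** Suppose that $\mathfrak P=\rho\,\mathfrak Q^m$ for a positive measure $\rho$. Then $\nu=m$. This covers the power and trigonometric moment problems. It also covers Nevanlinna-Pick interpolation at $0,z_1,\dots,z_{m/2}$, where $d\rho=\prod_k|e^{it}-z_k|^{-2}dt$.

**Example 3.2.** The band powers (2.1) have $\nu=m$, with $\alpha_0$ taken to be the total power. So do the functions $1,\cos k\varphi(t),\sin k\varphi(t)$, $1\le k\le m/2$, for any homeomorphism $\varphi$ of the circle. Their moments are covariance lags on a warped frequency scale, and positivity is decided by the usual Toeplitz matrix. Further examples with $\nu=m$ are the Laplace samples $1,e^{-\lambda_1t},\dots,e^{-\lambda_mt}$ and all other Chebyshev systems satisfying (3.3).

**Example 3.3.** On the circle, prescribe the covariance lags up to order $d$ together with the values of the spectral density at $L$ frequencies. Then $\mathfrak P$ is spanned by $\mathfrak Q^{2d}dt$ and $L$ point masses. Each point mass can add two sign changes, so $m=2d+L$ and $\nu=2d+2L$.

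**Example 3.4.** If the basis functions are real analytic on $\mathcal I$, then $\nu<\infty$, by Hurwitz's theorem and the compactness of the unit sphere of $\mathfrak P$. This includes the functions $1,\cos\lambda_kt,\sin\lambda_kt$ on $[-1,1]$ that describe the irregular sensor arrays of [12].

Our first theorem gives the exact degree at which the problem becomes well posed.

**Theorem 3.5.** *The following statements are equivalent.*

*(a) $n\ge\nu$.*

*(b) Every prior has a smooth update rule.*

*(c) For every prior $\Psi$, the map $F^\Psi$ is a submersion onto $\mathfrak C_+$, and each $\mathcal S^n(\Psi,c)$ is a contractible manifold of dimension $n-m$.*

*If $n$ is even, and hence always on the circle, they are also equivalent to each of the following.*

*(d) Some prior has a continuous update rule.*

*(e) The conclusion of (c) holds for some prior.*

**Corollary 3.6.** *Let $n=m$. If $\nu=m$, then $F^\Psi:\mathfrak Q^m_+\to\mathfrak C_+$ is a real-analytic diffeomorphism for every prior. Conversely, if $m$ is even and $F^\Psi$ is bijective for one prior, then $\nu=m$.*

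Indeed, a contractible manifold of dimension zero is a point, and $F^\Psi$ is real analytic. For the converse, a continuous bijection $F^\Psi$ is a homeomorphism by invariance of domain, and its inverse gives an update rule. Thus on the circle, if all positive data have a unique all-pole model, then they have a unique model for every choice of spectral zeros.

Solvability alone is a weaker property. For the basis $1,\cos2t,\sin2t$ we have $\nu=4$, yet all positive data are matched by a multiple of a Poisson kernel, which has the form $1/Q$ with $Q\in\mathfrak Q^2_+$. Typically there are two such solutions.

We next let the numerator vary. Let $\mathcal Z$ be the set of $P\in\mathfrak Q_+^n$ with mean value one. This is a convex set of dimension $n$, and it represents the spectral zeros. As in the classical theory, we allow $P$ and $Q$ to have common factors. For $n\geq\nu$, let $\mathfrak V$ be the span of the monomials, ordinary or trigonometric, that lie in $\mathfrak Q^n$ but not in $\mathfrak Q^\nu$.

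**Theorem 3.7.** *Let $n\ge\nu$.*

*(i) There is a diffeomorphism*

$$\mathcal Z\times\mathfrak V\times\mathfrak Q^\nu_+\to\mathcal Z\times\mathfrak Q^n_+,\qquad(P,v,Q_0)\mapsto(P,Q),$$

*such that $Q-v\in\mathfrak Q^\nu$ and $M(P/Q)=M(1/Q_0)$. It is obtained by integrating the differential equation (4.8) below.*

*(ii) There is a diffeomorphism $\mathfrak C_+\times\mathbb R^{2n-m}\to\mathcal Z\times\mathfrak Q^n_+$ that maps each $\{c\}\times\mathbb R^{2n-m}$ onto the set of all $(P,Q)$ with $M(P/Q)=c$.*

*(iii) If $n\ge\nu+2$ or $\nu\le m+2$, there is a diffeomorphism*

$$\mathfrak C_+\times\mathcal Z\times\mathbb R^{n-m}\to\mathcal Z\times\mathfrak Q^n_+,\qquad(c,P,\xi)\mapsto(P,Q),$$

*such that $M(P/Q)=c$.*

In the cases left out of (iii), we know that $\mathcal S^n(P,c)$ is contractible, but we have not proved that it is a Euclidean space.

The last theorem shows that Corollary 3.6 lies outside the reach of the convex optimization approach, except in Example 3.1.

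**Theorem 3.8.** *Let $n=m\ge1$, and fix a prior $\Psi$ and $c\in\mathfrak C_+$. The following statements are equivalent.*

*(a) $\mathfrak P=\rho\,\mathfrak Q^m$ for a positive measure $\rho$.*

*(b) For some linear isomorphism $L:\mathfrak Q^m\to\mathfrak P$, the one-form $\omega=\langle c-F^\Psi(Q),L\,dQ\rangle$ on $\mathfrak Q^m_+$ is closed.*

*Moreover, let $\phi(t,y)$ be $C^2$ on $\mathcal I\times(0,\infty)$, with $\phi_{yy}$ nowhere zero. If every $\Psi/Q$ with $Q\in\mathfrak Q^m_+$ is a stationary point of $\int\phi(t,\Phi(t))\,dt$ among the positive continuous densities with the same moments, then (a) holds.*

The implications (a) ⇒ (b) ⇒ (c) of Theorem 3.5, and Theorem 3.7, are proved in Sections 4 and 5. The remaining implications are proved in Section 6, and Theorem 3.8 in Section 7.

## 4 A differential equation that preserves the moments

Set $\ell(t)=t$ on the interval and $\ell(t)=2\sin(t/2)$ on the circle. A product of $k\le n$ factors $\ell(t-t_j)$ belongs to $\mathfrak Q^n$, provided that $k$ is even in the case of the circle. For a measure $\sigma$, let

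$$\|\sigma\|_*=\max\Big\{\int q\,d\sigma:\ q\in\mathfrak Q^n,\ \|q\|\le1\Big\}.$$

**Lemma 4.1.** *There is a constant $K_n$, depending only on $n$, such that*

$$\Big|\int f\,d\sigma\Big|\le K_n\|f\|_{C^{n+1}}\|\sigma\|_*$$

*for every smooth $f$ and every measure $\sigma$ with at most $n$ sign changes.*

*Proof.* Choose a nonzero $b\in\mathfrak Q^n$ with $b\sigma\geq0$. Let $t_1,\dots,t_k$ be its zeros in $\mathcal I$, with multiplicity. Then $k\le n$, and $k$ is even on the circle. Put $b_0=\prod_j\ell(t-t_j)$. Since $b/b_0$ has no zeros, the measure $b_0\sigma$ has one sign. We claim that

$$f=p+b_0g,\qquad p\in\mathfrak Q^n,\qquad\|p\|+\|g\|_\infty\le C\|f\|_{C^{n+1}},\tag{4.6}$$

where $g$ is continuous and $C$ depends only on $n$.

On the interval this is Newton's interpolation formula. The coefficients of $p$ in the Newton basis, and the values of $g$, are divided differences of $f$ of order at most $n$.

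On the circle, put $z=e^{it}$, $z_j=e^{it_j}$ and $k=2d$. Then $b_0=\kappa z^{-d}\prod_j(z-z_j)$ with $|\kappa|=1$. For an integer $h$, a divided difference of $z^h$ of order $j$ at points of the unit circle is a sum of at most $(|h|+j)^j$ unimodular terms. Apply Newton's formula term by term to $z^df=\sum_h\hat f_hz^{h+d}$. Since $\sum_h(1+|h|)^n|\hat f_h|\le C\|f\|_{C^{n+1}}$, we obtain

$$z^df=\tilde p(z)+\tilde g\prod_j(z-z_j),$$

where $\deg\tilde p<2d$ and both $\tilde p$ and $\tilde g$ are bounded by $C\|f\|_{C^{n+1}}$. Dividing by $z^d$ and taking real parts gives (4.6).

As $b_0\sigma$ has one sign,

$$\Big|\int f\,d\sigma\Big|\le\Big|\int p\,d\sigma\Big|+\|g\|_\infty\Big|\int b_0\,d\sigma\Big|\le\big(\|p\|+\|g\|_\infty\|b_0\|\big)\|\sigma\|_*.$$

Since $|b_0|\le2^n$, the lemma follows. ∎

For a continuous positive weight $w$, define $J_w:\mathfrak Q^n\to\mathbb R^{m+1}$ by $J_wq=M(wq)$.

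**Lemma 4.2.** *Let $n\ge\nu$. Then $J_w$ is onto. For smooth $f$, the polynomial*

$$\Pi_wf=J_w^*(J_wJ_w^*)^{-1}M(wf)$$

*satisfies*

$$M(w\,\Pi_wf)=M(wf),\qquad\|\Pi_wf\|\le K_n\|f\|_{C^{n+1}}.\tag{4.7}$$

*Proof.* Identify $a\in\mathfrak P$ with its coefficient vector, and put $\sigma=wa$. This measure has at most $n$ sign changes. The polynomial $J_w^*a$ represents the functional $q\mapsto\int q\,d\sigma$ on $\mathfrak Q^n$, so $\|J_w^*a\|=\|\sigma\|_*$. If this norm is zero, then $\sigma=0$ by Lemma 4.1. Hence $J_w^*$ is injective and $J_w$ is onto.

The identity in (4.7) is now immediate. Write $q=\Pi_wf$ in the form $J_w^*a$. Then

$$\|q\|^2=\int q\,d\sigma=\int f\,d\sigma\le K_n\|f\|_{C^{n+1}}\|q\|.\qquad∎$$

The point is that the bound does not involve $w$. Below, $w$ is allowed to have arbitrarily sharp peaks.

**Lemma 4.3.** *Let $n\geq\nu$. Let $\Psi_s>0$ and $v_s$ be smooth functions of $(s,t)\in[0,1]\times\mathcal I$, and let $Q_0\in\mathfrak Q^n$ satisfy $v_0+Q_0>0$. Then the equation*

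$$\dot Q=\Pi_w\Big((v_s+Q)\frac{\dot\Psi_s}{\Psi_s}-\dot v_s\Big),\qquad w=\frac{\Psi_s}{(v_s+Q)^2},\tag{4.8}$$

*where the dot denotes $\partial/\partial s$, has a solution $Q_s$ on all of $[0,1]$ with $v_s+Q_s>0$. Along this solution $M\big(\Psi_s/(v_s+Q_s)\big)$ is constant. The endpoint $Q_1$ depends smoothly on $Q_0$ and on any parameters on which $\Psi_s$ and $v_s$ depend smoothly. Reversing the path inverts the map $Q_0\mapsto Q_1$.*

*Proof.* The right side of (4.8) is smooth on the relatively open set of $(s,Q)$ with $v_s+Q>0$. Along a solution, put $D=v_s+Q_s$. By (4.7),

$$\frac{d}{ds}M\Big(\frac{\Psi_s}{D}\Big)=M\Big(w\Big(D\frac{\dot\Psi_s}{\Psi_s}-\dot v_s-\dot Q\Big)\Big)=0.$$

Again by (4.7), $\|\dot Q\|\le C(1+\|Q\|)$. By Gronwall's inequality, $Q_s$ stays bounded on its interval of existence. In particular the functions $D$ have a common Lipschitz constant $\Lambda>0$ in $t$.

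Let $\varepsilon=\min_tD$, and let $c_0$ be the constant value of the zeroth moment. By (3.3),

$$\frac{c_0}{\delta\min\Psi_s}\ge\int\frac{dt}{D}\ge\int_0^1\frac{du}{\varepsilon+\Lambda u}=\frac1\Lambda\log\Big(1+\frac\Lambda\varepsilon\Big).$$

So $\varepsilon$ is bounded away from zero. The solution therefore remains in a compact subset of the domain and extends to $[0,1]$. Smooth dependence is standard. The last assertion holds because (4.8) is linear in $(\dot\Psi_s,\dot v_s)$. ∎

The lemma gives a globally defined continuation method. Start from any smooth positive solution $\Phi_0$ of the moment problem, and take $Q_0=1$, $v_s=0$ and $\Psi_s=(1-s)\Phi_0+s\Psi$. Then $\Psi/Q_1$ has the same moments as $\Phi_0$.

It also gives an error bound. Suppose that the data come from $\Psi/f$, with $f$ smooth and positive, and let $p\in\mathfrak Q^n$. Take $\Psi_s=\Psi$, $Q_0=p$ and $v_s=(1-s)(f-p)$. We obtain an exact solution with

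$$\|Q_1-p\|\le K_n\|f-p\|_{C^{n+1}}.$$

The constant does not depend on the basis, the prior or the data.

## 5 Parameterizing the solutions

Assume that $n\ge\nu$, fix a prior $\Psi$, and write $F=F^\Psi$. We first construct positive functions $\Phi_{Q,c}(t)$, smooth in $(Q,c,t)\in\mathfrak Q^n_+\times\mathfrak C_+\times\mathcal I$, such that

$$M(\Phi_{Q,c})=c,\qquad\Phi_{Q,F(Q)}=\Psi/Q.\tag{5.9}$$

Near a point of the graph of $F$, take $\Psi/Q+R(c-F(Q))$. Near any other point $(Q^*,c^*)$, choose a smooth positive $\Phi^*$ with moments $c^*$, and take $\Phi^*+R(c-c^*)$ on a neighborhood that misses the graph. On small enough neighborhoods these functions are positive. Positivity and (5.9) are preserved by convex combinations, so a partition of unity completes the construction.

Now apply Lemma 4.3 with

$$Q_0=Q,\qquad v_s=0,\qquad\Psi_s=(1-s)\,Q\,\Phi_{Q,c}+s\Psi,$$

and define $\Gamma(Q,c)=Q_1$. This map is smooth, and $F(Q_1)=M(\Phi_{Q,c})=c$. If $c=F(Q)$, then $\Psi_s$ is constant in $s$, and so $Q_1=Q$. Thus $\Gamma$ is an update rule, which proves (a) ⇒ (b) in Theorem 3.5.

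Given a smooth update rule, $\Gamma(Q,\cdot)$ is a smooth right inverse of $F$ passing through $Q$. Hence $F$ is a surjective submersion. Moreover, $\Gamma(\cdot,c)$ retracts the convex set $\mathfrak Q^n_+$ onto $\mathcal S^n(\Psi,c)$, which is therefore contractible. This proves (b) ⇒ (c).

We turn to Theorem 3.7. For (i), apply Lemma 4.3 in the space $\mathfrak Q^\nu$ with

$$\Psi_s=1-s+sP,\qquad v_s=sv,$$

and put $Q=v+Q_1$. Every $Q\in\mathfrak Q^n_+$ splits uniquely as $v+Q_1$ with $v\in\mathfrak V$ and $Q_1\in\mathfrak Q^\nu$. Running the equation backwards therefore gives a smooth inverse, and (i) follows.

For the rest we use three results from differential topology. Manifolds are smooth and without boundary.

- **(S)** A product of two contractible manifolds of positive dimension is diffeomorphic to a Euclidean space if its dimension is at least five (Stallings [20]).
- **(M1)** A surjective submersion with contractible fibers is a Serre fibration (Meigniez [18]).
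- **(M2)** A surjective submersion whose fibers are all diffeomorphic to $\mathbb R^p$ is a locally trivial bundle (Meigniez [18]).

Let $X_c=\mathcal S^\nu(1,c)$. By what we have proved, $X_c$ is a contractible manifold of dimension $\nu-m$. If $\nu\le m+2$, it is therefore a Euclidean space.

Consider the surjective submersion $(P,Q)\mapsto M(P/Q)$. By (i), its fiber over $c$ is diffeomorphic to $X_c\times\mathbb R^{2n-\nu}$. If $\nu\ge m+3$, both factors have dimension at least three, and (S) applies. So in all cases the fiber is diffeomorphic to $\mathbb R^{2n-m}$. By (M2) the map is a bundle, and the bundle is trivial because $\mathfrak C_+$ is convex. This proves (ii).

Likewise, $(P,Q)\mapsto(M(P/Q),P)$ is a submersion onto the convex set $\mathfrak C_+\times\mathcal Z$, with fibers $X_c\times\mathbb R^{n-\nu}$. These are Euclidean if $\nu\le m+2$. By (S) they are also Euclidean if $\nu\ge m+3$ and $n\ge\nu+2$. Then (M2) gives (iii).

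## 6 The obstruction below the threshold

Throughout this section $n<\nu$, and $a\in\mathfrak P$ is a measure that does not have at most $n$ sign changes.

We first show that (c) fails. As $\Psi$ ranges over the priors, the functionals $q\mapsto\int q\Psi\,da$ on $\mathfrak Q^n$ form a convex set. If this set missed the origin, there would be a nonzero $b\in\mathfrak Q^n$ with $\int b\Psi\,da\ge0$ for all priors. Then $ba\ge0$, contrary to the choice of $a$. So for some prior, $\int q\Psi\,da=0$ for all $q\in\mathfrak Q^n$. For that prior the derivative of $F^\Psi$ at $Q=1$ is not onto. This completes the equivalence of (a), (b) and (c).

Now let $n=2d$ be even, and suppose that (d) or (e) holds for a prior $\Psi$. We derive a contradiction. If $d=0$, the image of $F=F^\Psi$ is a ray, so $m=0$ and $\nu=0$. We may therefore assume that $d\ge1$. Put

$$\sigma=\Psi a,\qquad h(Q)=\langle F(Q),a\rangle=\int\frac{d\sigma}{Q},\qquad H_\pm=\{Q\in\mathcal Z:\pm h(Q)>0\}.$$

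Recall that $\mathcal Z$ is an open convex subset of an affine space of dimension $2d$.

**Lemma 6.1.** *The sets $H_+$ and $H_-$ are weakly contractible.*

*Proof.* The sets $U_\pm=\{c\in\mathfrak C_+:\pm\langle c,a\rangle>0\}$ are convex. They are nonempty because $a$ does not have one sign. By homogeneity, $F^{-1}(U_\pm)$ is homeomorphic to $H_\pm\times(0,\infty)$. Under (d), this set is contracted to any of its points $Q^*$ by

$$\Gamma\big((1-s)Q+sQ^*,\ (1-s)F(Q)+sF(Q^*)\big),\qquad 0\le s\le1.$$

Under (e), it is by (M1) the total space of a Serre fibration with contractible base and fibers. ∎

Let $\sigma=\sigma_+-\sigma_-$ be the Jordan decomposition, and let $I_r(t)$ be the closed ball of radius $r$ about $t$ in $\mathcal I$. Let $E_+$ be the set of points at which

$$\liminf_{r\to0}\frac{\sigma_+(I_r(t))}{r}>0,\qquad\lim_{r\to0}\frac{\sigma_-(I_r(t))}{\sigma_+(I_r(t))}=0.\tag{6.10}$$

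Define $E_-$ in the same way, with the signs exchanged. The two sets are disjoint. By the differentiation theorem for measures [17, Chapter 2], $\sigma_\pm$ is concentrated on $E_\pm$. We order the circle by identifying it with $[-\pi,\pi)$.

**Lemma 6.2.** *After replacing $a$ by $-a$ if necessary, there are points*

$$t_0<u_0<t_1<u_1<\dots<t_d<u_d$$

*with $t_j\in E_+$ and $u_j\in E_-$.*

*Proof.* Suppose that the longest increasing sequence alternating between $E_+$ and $E_-$ has length $k+1\le n+1$. Group the points of $E_+\cup E_-$ by the length of the longest such sequence that ends at them. This gives $k+1$ consecutive blocks, contained alternately in $E_+$ and $E_-$.

Choose points $\tau_1\le\dots\le\tau_k$ that weakly separate the blocks. With the appropriate sign, $b=\pm\prod_j\ell(t-\tau_j)$ is nonnegative on $E_+$ and nonpositive on $E_-$. On the circle, if $k$ is odd, multiply $b$ by $\ell(t+\pi)\geq 0$; then $k+1\le n$. In either case $b\in\mathfrak Q^n$ and $ba\ge0$, a contradiction. ∎

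Define

$$A=\prod_{j=0}^d\ell(t-t_j),\quad A_j=\frac{A}{\ell(t-t_j)},\qquad B=\prod_{j=0}^d\ell(t-u_j),\quad B_j=\frac{B}{\ell(t-u_j)}.$$

The functions $A_j^2$ lie in $\mathfrak Q^n$. They are linearly independent, since $A_j(t_i)\ne0$ only for $i=j$. Let $T_+$ be the $d$-simplex of all $\sum x_jA_j^2$ with $x_j\ge0$ and mean value one. Define $T_-$ in the same way from the $B_j^2$.

An element of $T_+$ vanishes exactly at those $t_j$ for which $x_j=0$, and similarly for $T_-$. Hence the relative interiors of $T_\pm$ lie in $\mathcal Z$, and their boundaries lie in $\partial\mathcal Z$. For the same reason, neither simplex meets the boundary of the other.

**Lemma 6.3.** *The affine hulls of $T_+$ and $T_-$ meet in a single point, and this point is interior to both simplices.*

*Proof.* Expand $B/A$ and $A/B$ in partial fractions, using $\tfrac12\cot\tfrac{t}{2}$ in place of $1/t$ on the circle. Differentiating gives

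$$AB'-A'B=-\sum_j\frac{B(t_j)}{A'(t_j)}A_j^2=\sum_j\frac{A(u_j)}{B'(u_j)}B_j^2.$$

By interlacing, $B(t_j)$ has sign $(-1)^{d+1-j}$, while $A'(t_j)$, $A(u_j)$ and $B'(u_j)$ have sign $(-1)^{d-j}$. Both expressions therefore have positive coefficients, and a multiple of $AB'-A'B$ is interior to both simplices.

If the hulls shared a line, we could follow it from this point to the first boundary point of either simplex. That point would also belong to the other simplex, which is impossible. ∎

**Lemma 6.4.** *As $Q$ approaches $\partial T_\pm$ from the interior of $T_\pm$, we have $h(Q)\to\pm\infty$.*

*Proof.* By symmetry it suffices to treat $T_+$. Let $Q=\sum x_jA_j^2$ tend to a boundary point with coefficients $x_j^*$. Outside fixed neighborhoods of the points $t_j$ with $x_j^*=0$, the function $Q$ stays bounded away from zero. That part of the integral is therefore bounded.

Fix $j$ with $x_j^*=0$, and let $r(t)$ be the distance from $t$ to $t_j$. Some $x_i^*$ with $i\neq j$ is positive. Hence, on a small ball $I=I_{r_0}(t_j)$ and for $Q$ near its limit,

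$$C^{-1}(x_j+r^2)\le Q\le C(x_j+r^2).$$

By (6.10) we may shrink $r_0$ so that $\sigma_-(I_r(t_j))\le\sigma_+(I_r(t_j))/(2C^2)$ for all $r\le r_0$. On $I$, the function $(x_j+r^2)^{-1}$ is a positive mixture of the indicator functions of these balls. Consequently, once $x_j\le r_0^2$,

$$\int_I\frac{d\sigma}{Q}\ge\frac1{2C}\int_I\frac{d\sigma_+}{x_j+r^2}\ge\frac{\sigma_+(I_{\sqrt{x_j}}(t_j))}{4Cx_j}.$$

The right side tends to infinity by (6.10). ∎

We can now finish the proof. By Lemma 6.4, all interior points of $T_\pm$ near its boundary lie in $H_\pm$. By Lemma 6.1, we can redefine the inclusion on a slightly smaller concentric simplex so that it takes values in $H_\pm$ there as well. This gives continuous maps $g_\pm:T_\pm\to\overline{\mathcal Z}$ that are the identity on $\partial T_\pm$ and send the interior into $H_\pm$.

On $T_+\times T_-$ consider the homotopy

$$G_s(X,Y)=\big[(1-s)X+sg_+(X)\big]-\big[(1-s)Y+sg_-(Y)\big].$$

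It takes values in the $2d$-dimensional space of elements of $\mathfrak Q^n$ with mean zero.

The homotopy has no zeros on the boundary of $T_+\times T_-$. Indeed, if $X\in\partial T_+$, the first bracket equals $X\in\partial\mathcal Z$. The second bracket either lies in $\mathcal Z$ or equals $Y\in\partial T_-$, and in both cases it differs from $X$. The case $Y\in\partial T_-$ is symmetric.

By Lemma 6.3, $G_0$ is an injective affine map with an interior zero, so its Brouwer degree is $\pm1$. Hence $G_1$ also has an interior zero. This gives a point $g_+(X)=g_-(Y)$ in $H_+\cap H_-$, which is empty. The contradiction shows that each of (d) and (e) implies (a). Since (b) implies (d) and (c) implies (e), Theorem 3.5 is proved.

**Remark 6.5.** The parity assumption cannot simply be dropped. On the interval take $n=m=1$, $\Psi=1$ and the basis $1,\ t+\varphi(t)$, where $\varphi$ is continuous and supported in $[-\frac12,\frac12]$. At $Q=1-\theta t$, with $w=Q^{-2}$, the Jacobian determinant of $F^\Psi$ is

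$$\frac12\iint(t-u)^2w(t)w(u)\,dt\,du+\iint(t-u)\varphi(t)w(t)w(u)\,dt\,du.$$

The first term is at least $\frac1{54}\int w$, and the second is at most $8\|\varphi\|_\infty\int w$ in absolute value. Also $c_1/c_0\to\pm1$ as $\theta\to\pm1$. So for small $\|\varphi\|_\infty$, the map $F^\Psi$ is a diffeomorphism onto $\mathfrak C_+=\{|c_1|<c_0\}$. If $t+\varphi(t)$ is not monotone, we nevertheless have $\nu>1$.

## 7 When the one-form is closed

We prove Theorem 3.8. For $p,q\in\mathfrak Q^m$,

$$d\omega(p,q)=\int\frac{\Psi}{Q^2}\,d\big(p\,Lq-q\,Lp\big).$$

If (a) holds, then $Lq=q\rho$ makes this vanish. In that case $\omega$ is the differential of

$$\langle c,Q\rho\rangle-\int\Psi\log Q\,d\rho,$$

which is the convex functional of [1].

Conversely, suppose that $\omega$ is closed. Put $\rho=L1$ and $\tau=Lq-q\rho$. Taking $p=1$, we find that $\int\Psi Q^{-2}d\tau=0$ for all $Q\in\mathfrak Q_+^m$. Repeated differentiation at $Q=1$ shows that $\Psi\tau$ annihilates every product of elements of $\mathfrak Q^m$. By the Stone-Weierstrass theorem $\tau=0$. Thus $Lq=q\rho$ and $\mathfrak P=\rho\,\mathfrak Q^m$.

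In particular $\alpha_0=q_0\rho$ for some $q_0\in\mathfrak Q^m$. By (3.3), $\delta\int dt/|q_0|\le|\rho|(\mathcal I)<\infty$, so $q_0$ has no zeros. Hence $\rho$ or $-\rho$ is positive, which proves (a).

For the last assertion, stationarity means that $\phi_y(t,\Psi/Q)\,dt\in\mathfrak P$ for every $Q\in\mathfrak Q^m_+$. Differentiating at $Q=1$ gives

$$q\,\phi_{yy}(t,\Psi)\,\Psi\,dt\in\mathfrak P\qquad\text{for all }q\in\mathfrak Q^m.$$

These measures form a space of dimension $m+1$, so they exhaust $\mathfrak P$. Thus (a) holds with $d\rho=|\phi_{yy}(t,\Psi)|\,\Psi\,dt$.

## 8 Conclusions

For covariance extension and Nevanlinna-Pick interpolation, the parameterization by spectral zeros comes together with a convex functional. We have shown that the two have different origins. With as many unknowns as equations, a closed one-form requires a weighted polynomial basis. The parameterization requires only a bound on sign changes.

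Under the standing assumption (3.3), that bound is exact. From degree $\nu$ on, the problem is well posed for every prior, and one differential equation moves the solutions from any choice of spectral zeros to any other. Below degree $\nu$ it is ill posed for some prior, and in even degree for all priors.

The coordinates in parts (ii) and (iii) of Theorem 3.7 rest on topological existence theorems, whereas part (i) is constructive. It remains to decide whether the solutions with a fixed numerator form a Euclidean space when $\nu\ge m+3$ and $n$ is $\nu$ or $\nu+1$.

## References

[1] C. I. Byrnes and A. Lindquist, *A convex optimization approach to generalized moment problems*, in Control and Modeling of Complex Systems, Birkhäuser, Boston, 2003, 3–21.

[2] C. I. Byrnes and A. Lindquist, *The generalized moment problem with complexity constraint*, Integral Equations Operator Theory **56** (2006), 163–180.

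[3] C. I. Byrnes and A. Lindquist, *Important moments in systems and control*, SIAM J. Control Optim. **47** (2008), 2458–2469.

[4] C. I. Byrnes, A. Lindquist, S. V. Gusev and A. S. Matveev, *A complete parameterization of all positive rational extensions of a covariance sequence*, IEEE Trans. Automat. Control **40** (1995), 1841–1857.

[5] C. I. Byrnes, S. V. Gusev and A. Lindquist, *A convex optimization approach to the rational covariance extension problem*, SIAM J. Control Optim. **37** (1999), 211–229.

[6] C. I. Byrnes, T. T. Georgiou and A. Lindquist, *A generalized entropy criterion for Nevanlinna-Pick interpolation with degree constraint*, IEEE Trans. Automat. Control **46** (2001), 822–839.

[7] G. Craciun, L. García-Puente and F. Sottile, *Some geometrical aspects of control points for toric patches*, Lecture Notes in Comput. Sci. 5862, Springer, 2010, 111–135.

[8] P. Enqvist, *A homotopy approach to rational covariance extension with degree constraint*, Int. J. Appl. Math. Comput. Sci. **11** (2001), 1173–1201.

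[9] T. T. Georgiou, *Realization of power spectra from partial covariance sequences*, IEEE Trans. Acoust. Speech Signal Process. **35** (1987), 438–449.

[10] T. T. Georgiou, *The interpolation problem with a degree constraint*, IEEE Trans. Automat. Control **44** (1999), 631–635.

[11] T. T. Georgiou, *Solution of the general moment problem via a one-parameter imbedding*, IEEE Trans. Automat. Control **50** (2005), 811–826.

[12] T. T. Georgiou, *Relative entropy and the multivariable multidimensional moment problem*, IEEE Trans. Inform. Theory **52** (2006), 1052–1066.

[13] S. Karlin and W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience, New York, 1966.

[14] J. Karlsson, A. Lindquist and A. Ringh, *The multidimensional moment problem with complexity constraint*, Integral Equations Operator Theory **84** (2016), 395–418.

[15] H. Kimura, *Positive partial realization of covariance sequences*, in Modelling, Identification and Robust Control, North-Holland, 1987, 499–513.

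[16] M. G. Krein and A. A. Nudelman, *The Markov Moment Problem and Extremal Problems*, American Mathematical Society, Providence, 1977.

[17] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, 1995.

[18] G. Meigniez, *Submersions, fibrations and bundles*, Trans. Amer. Math. Soc. **354** (2002), 3771–3787.

[19] S. Müller, J. Hofbauer and G. Regensburger, *On the bijectivity of families of exponential/generalized polynomial maps*, SIAM J. Appl. Algebra Geom. **3** (2019), 412–438.

[20] J. Stallings, *The piecewise-linear structure of Euclidean space*, Proc. Cambridge Philos. Soc. **58** (1962), 481–488.
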